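# Spectral Gaps that Require Infinite Rank: Hilbert Bundles, Network Sheaves and MF Algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

Time series and distributions indexed by a manifold can be modelled as sections of a Hilbert bundle and filtered with its connection Laplacian. Implementations replace the fibers by finite-dimensional ones, and this is known to converge on each fixed signal. Eigenmaps, spectral clustering and signal-independent guarantees also need the spectrum to converge. We show that in general no finite-rank model achieves this. On every closed manifold of dimension at least two, we construct a sampling density and a smooth Hilbert bundle whose Laplacian has two spectral gaps that require infinite rank. Every connection on every finite-rank bundle has at least a fixed fraction as many eigenvalues inside these gaps as below them. With probability tending to one, the same holds for all network sheaves on a random sample, whatever their stalk dimension and however their transports are learned. We then determine which classes of transports escape the obstruction. All connections with coefficients in matrices over a separable unital C\*-algebra have finitely approximable spectra if and only if the algebra is MF in the sense of Blackadar and Kirchberg.

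## 1 Introduction

Laplacian-based learning relies on a finite matrix being able to stand in for a differential operator. For scalar signals, graph Laplacians approximate the Laplace–Beltrami operator [3]. For vector bundles of finite rank, graph connection Laplacians approximate the connection Laplacian and its spectrum [4, 5]. Tandon, Gould, Bhatia, Dominici, Ribeiro and Battiloro [1] carried this program to Hilbert bundles. They sample the manifold, truncate the fibers, and obtain a network sheaf whose Laplacian converges on any fixed smooth signal. They also propose this result as the basis for spectral embedding and clustering of infinite-dimensional signals.

Those applications need more than convergence on a fixed signal, because an eigensolver returns every eigenvalue of the truncated matrix, including any that the truncation has created. One might hope to remove such eigenvalues by choosing a better basis, or by abandoning truncation and learning new transports. This raises a basic question about the framework. *Is the spectrum of a Hilbert bundle always a limit of spectra of finite-rank bundles?*

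We prove that it is not. A bounded part of the spectrum, known as a set and to finite precision, can certify that the fibers are infinite-dimensional.

**Related Works.** The spectral convergence theorems of [4, 5] concern a bundle of fixed finite rank. For infinite-dimensional stalks, Tandon and Battiloro [2] bound truncation errors under commutation, Hilbert–Schmidt or smoothness assumptions, and prove pointwise convergence in general. Spurious eigenvalues of Galerkin methods are classical [6], as is their relation to quasidiagonality [7]. For a single self-adjoint operator they can be avoided by a good choice of subspaces. Our obstruction applies to every approximation that is itself a bundle or a sheaf.

Strong convergence of unitary representations implies spectral convergence of the associated flat bundles [10, 11]. The positive half of our criterion adapts that argument. Magee and de la Salle [12] found a group whose regular representation has no strongly convergent finite-dimensional models. Our negative results assume only convergence of the spectrum of one operator, and allow approximants of arbitrary curvature and topology. On graphs, unitary edge weights add no spectrum beyond that of the maximal abelian cover [13]. That theorem concerns individual spectral values, whereas ours concerns gaps.

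The proofs use Colin de Verdière's idea of making a manifold imitate a graph [14], and semigroup domination [15, 16]. Systems of projections that have a representation but no trace were constructed by Paddock and Slofstra [17]; see also [18]. We need a planar system, which we build around the inequality "trace ≥ rank" for sums of projections [19]. Recovering an algebra from its projections follows von Neumann and Dye [20].

**Contribution.**

- **C1.** We prove an eigenvalue counting inequality that holds for all finite-rank bundles and fails for a smooth Hilbert bundle (Theorem 1). This occurs on every closed manifold of dimension at least two, and the dimension bound is sharp.
- **C2.** We prove the same inequality simultaneously for all finite-rank sheaf Laplacians on a random sample (Theorem 2).
- **C3.** We characterize the algebras of transports for which finite-rank spectral approximation is always possible (Theorem 3).

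## 2 Preliminaries

**Weighted Manifolds and Connection Laplacians.** Throughout, $(\mathcal M,g)$ is a closed connected Riemannian manifold of dimension $m$. A *density* is a smooth positive probability density $\varrho$ on $\mathcal M$. The setting of [1] is that of constant $\varrho$. All connections are smooth and compatible with the fiber metric. The connection Laplacian $\Delta_\nabla$ is the self-adjoint operator on $L^2(\varrho)$-sections with quadratic form $\int|\nabla S|^2\varrho\,d\mathrm{vol}$. For the trivial line bundle we write $L$.

We use complex scalars. Complexifying a real operator preserves its eigenvalues and their multiplicities, and regarding a complex bundle as real preserves its spectrum. Theorems 1 and 2 therefore also hold over $\mathbb R$.

**Spectral Convergence.** For a self-adjoint operator $H\ge0$, let $N_H(K)$ be the rank of its spectral projection on $K$. We say that the spectra of $H_\nu$ *converge* to that of $H$ if
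$$\|f(H_\nu)\|\to\|f(H)\|\qquad\text{for all } f\in C_0[0,\infty).$$
Equivalently, $\operatorname{spec}H_\nu\cup\{\infty\}$ converges to $\operatorname{spec}H\cup\{\infty\}$ in the Hausdorff topology of $[0,\infty]$. This ignores multiplicities and requires no identification of the underlying spaces. It is necessary for convergence of filters in operator norm under any isometric identification.

**MF Algebras.** A separable C\*-algebra is *MF* [8] if it embeds in $\prod_\nu M_{d_\nu}/\bigoplus_\nu M_{d_\nu}$, the algebra of bounded sequences of matrices modulo sequences tending to zero in norm. A *resolution of the identity* is a finite family of projections with sum $1$.

**Example 1.** Commutative algebras are MF. This covers time-invariant transports, the infinite-dimensional version of the circulant class in [1]. Reduced C\*-algebras of free groups [9] and of amenable groups [21] are MF.

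**Example 2.** An algebra containing a non-unitary isometry, such as the causal delay on $\ell^2(\mathbb N)$, is not MF. By $\mathrm{MIP}^*=\mathrm{RE}$, there are also stably finite algebras that are not MF [22, 23].

## 3 Finite-Rank Models of Hilbert Bundles

We allow far more approximations than truncation produces.

**Definition 1 (Finite approximability).** A connection $\nabla$ on a Hilbert bundle is **finitely approximable** if there are connections $\nabla_\nu$ on finite-rank bundles over the same $(\mathcal M,g,\varrho)$ such that the spectra of $\Delta_{\nabla_\nu}$ converge to that of $\Delta_\nabla$.

Next let $\mathcal X_n=\{x_1,\dots,x_n\}$ be an iid sample from $\varrho$. Take the bandwidth of [1], namely $h_n=n^{-1/(m+2+\alpha_0)}$ with $\alpha_0>0$, and put
$$k_{ij}=\frac{e^{-d_{\mathcal M}(x_i,x_j)^2/4h_n}}{n\,h_n(4\pi h_n)^{m/2}\sqrt{\varrho(x_i)\varrho(x_j)}} .$$
For constant $\varrho$, these are the weights of [1], normalized so that the limit is $\Delta_\nabla$.

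**Definition 2 (Finite-rank sheaf Laplacian).** Choose finite-dimensional Hilbert spaces $\mathcal F_i$ and contractions $T_{ij}=T_{ji}^*:\mathcal F_j\to\mathcal F_i$. The associated **finite-rank sheaf Laplacian** on $\mathcal X_n$ is
$$(Hs)_i=\sum_{j\ne i}k_{ij}(s_i-T_{ij}s_j).$$
The scalar graph Laplacian, with $\mathcal F_i=\mathbb C$ and $T_{ij}=1$, is denoted $\hat L_n$.

This includes the $(n,d)$-discretizations of [1], all learned orthogonal transports, and the stalk truncations of [2] applied to a sampled Hilbert bundle.

**Definition 3 ($\mathcal A$-connection).** Let $\mathcal A$ be a unital C\*-algebra of operators on a separable Hilbert space $\mathcal H$. An **$\mathcal A$-connection** is a connection $d+A$ on $\mathcal M\times\mathcal H^r$, for some $r$, where $A$ is a smooth one-form with skew-adjoint values in $M_r(\mathcal A)$.

## 4 Hilbert Bundles via Families of Projections

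Let $(p_v)_{v\in V}$ be finitely many nonzero projections in $\mathcal A$, and let $\gamma_v>0$ be weights. Define
$$c_{uv}=\sqrt{\gamma_u\gamma_v}\,\|p_up_v\|,\qquad R=\big[\sqrt{\gamma_u\gamma_v}\,p_up_v\big]_{u,v}\ \text{ on }\bigoplus_vp_v\mathcal H,\qquad \Gamma=\sum_v\gamma_vp_v .$$
The map $Z\xi=\sum_v\sqrt{\gamma_v}\,\xi_v$ satisfies $Z^*Z=R$ and $ZZ^*=\Gamma$. Hence $R$ and $\Gamma$ are unitarily equivalent off their kernels. Let $\lambda$ be the largest eigenvalue of the matrix $c$. Let $G$ be the graph on $V$ that joins $u\ne v$ when $c_{uv}>0$.

The next result stores the numbers $c_{uv}$ in the geometry and the projections themselves in a connection.

**Proposition 1 (Realization).** *Suppose that $m\ge2$, that $G$ is connected, and that $G$ is planar if $m=2$. There exist an $\mathcal A$-connection $\nabla$, a Borel partition of $\mathcal M$ with indicator functions $(\chi_v)_{v\in V}$, densities $\varrho_\nu$ and constants $\sigma_\nu>0$ with the following properties. Let $L_\nu=\sigma_\nu L$ and $\Delta_\nu=\sigma_\nu\Delta_\nabla$, both computed with $\varrho_\nu$.*

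*(a) For all $t>0$ and $u,v\in V$, $\ \|\chi_ue^{-tL_\nu}\chi_v\|\to(e^{-t(\lambda-c)})_{uv}$.*

*(b) We have $\lambda-R\ge0$. There are operators $I_\nu$ with $\|I_\nu^*I_\nu-1\|\to0$ such that $\|f(\Delta_\nu)-I_\nu f(\lambda-R)I_\nu^*\|\to0$ for all $f\in C_0[0,\infty)$.*

*If $m\ge3$, one may instead use metrics conformal to $g$, each with its uniform density.*

**Example 3 (Nine projections).** On $\ell^2$, let $X$ be self-adjoint with spectrum $\{0.1,0.4\}$, both values having infinite multiplicity. Put $Y=\frac12-X$.

Write $X$ as an infinite direct sum of copies of $\operatorname{diag}(0.1,0.4,0.4)$. The Fourier bases of the blocks give a resolution of the identity $a_1,a_2,a_3$ with $a_iXa_i=0.3\,a_i$. Likewise, writing $Y$ as a sum of copies of $\operatorname{diag}(0.1,0.4)$ gives $b_1,b_2$ with $b_jYb_j=0.25\,b_j$.

Let $\mathcal H=\mathcal H_0\oplus\mathcal H_A\oplus\mathcal H_B$ consist of three copies of $\ell^2$. Let the $a_i$ act on $\mathcal H_A$ and the $b_j$ on $\mathcal H_B$. On $\mathcal H_0\oplus\mathcal H_A$ define the projection
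$$x=\begin{pmatrix}X&\sqrt{X-X^2}\\ \sqrt{X-X^2}&1-X\end{pmatrix},$$
and let $x'$ be its complement in that subspace. Define $y,y'$ on $\mathcal H_0\oplus\mathcal H_B$ in the same way, using $Y$. Then $\{x,x',b_1,b_2\}$ and $\{y,y',a_1,a_2,a_3\}$ are resolutions of the identity on $\mathcal H$. The values of $\|pq\|^2$ between them are:

| | $y$ | $y'$ | $a_i$ |
|---|---|---|---|
| $x$ | 0.04 | 0.36 | 0.7 |
| $x'$ | 0.36 | 0.54 | 0.3 |
| $b_j$ | 0.75 | 0.25 | 0 |

The graph $G$ is connected and planar: draw the cycle $x,y,x',y'$ with the $a_i$ inside and the $b_j$ outside.

The example divides the same two eigenspaces once in the ratio $1:2$ and once in the ratio $1:1$. This is impossible in finite dimensions, and the table alone detects it.

**Proposition 2 (No trace).** *Suppose that a unital C\*-algebra contains resolutions of the identity $\{x,x',b_1,b_2\}$ and $\{y,y',a_1,a_2,a_3\}$ for which each $\|pq\|^2$ is at most the tabulated value. Then the algebra has no tracial state.*

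## 5 Theoretical Limits of Spectral Consistency

Heat on a bundle cannot pass between two regions faster than scalar heat does. In the geometry of Proposition 1, this bounds the blocks of every competing Laplacian by the numbers $c_{uv}$. We show that a competitor with the right gaps must then carry, on its lowest band, approximate projections obeying the same bounds as the $p_v$. Together with Proposition 2, this gives our main result. All proofs are in Appendix B.

**Theorem 1 (Gaps that require infinite rank).** *Let $m\ge2$. There exist a density $\varrho$, a connection $\nabla$ on $\mathcal M\times\ell^2$, a union $K\subset(0,\infty)$ of two compact intervals, and $\delta>0$ such that the following hold.*

*(A) $\operatorname{spec}\Delta_\nabla\cap K=\emptyset$ and $N_{\Delta_\nabla}([0,\min K))=\infty$.*

*(B) Let $\nabla'$ be any connection on any finite-rank bundle over $\mathcal M$, and let $W\ge0$ be any smooth field of endomorphisms. Then $H=\Delta_{\nabla'}+W$ satisfies*
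$$N_H(K)\ \ge\ \delta\,N_H\big([0,\min K)\big).\tag{1}$$

*In particular, $\nabla$ is not finitely approximable. If $m\ge3$, the density can be taken uniform after a conformal change of $g$.*

The same obstruction holds for implementable models.

**Theorem 2 (Network sheaves).** *The data in Theorem 1 can be chosen so that, with probability tending to one as $n\to\infty$, inequality (1) holds simultaneously for all finite-rank sheaf Laplacians $H$ on $\mathcal X_n$.*

The stalk dimensions may grow arbitrarily fast with $n$, and the transports may depend on the sample and on any training data.

**Corollary 1 (Filters and truncations).** *For these data:*

*(i) There are continuous compactly supported filters $f_0,f_1$ with $\|f_0(\Delta_\nabla)\|=1$ and $f_1(\Delta_\nabla)=0$, such that every $H$ satisfying (1) has $f_0(H)=0$ or $\|f_1(H)\|=1$.*

*(ii) Choose any smooth trivialization and any orthonormal basis of the fiber. Let $\nabla_d$ be the projected connection on the span of the first $d$ basis vectors, as in [1, Proposition 1]. Then $N_{\Delta_{\nabla_d}}(K)\to\infty$.*

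Thus every finite-rank model either loses the lowest band entirely or passes, at full strength, a signal through a filter that should be zero.

**Approximable Classes of Transports.** In practice one restricts the transports to a hypothesis class. When the class is given by an operator algebra, there is an exact criterion.

**Theorem 3 (The MF criterion).** *Let $\mathcal A$ be a separable unital C\*-algebra.*

*(A) If $\mathcal A$ is MF, every $\mathcal A$-connection over every $(\mathcal M,g,\varrho)$ is finitely approximable.*

*(B) If $\mathcal A$ is not MF and $m\ge3$, then for some metric conformal to $g$, with its uniform density, some $\mathcal A$-connection is not finitely approximable.*

By Examples 1 and 2, time-invariant transports always admit spectrally consistent finite-rank models, while the algebra generated by a single causal delay does not.

Over a circle, every connection is isomorphic to $d+i\Theta\,d\theta$ for one bounded self-adjoint operator $\Theta$, obtained from a logarithm of the holonomy. Part (A) applies to it, so the condition $m\ge2$ in Theorem 1 is sharp.

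## 6 Conclusions

Hilbert bundles have spectra that lie outside the closure of all finite-rank spectra. They are therefore a strictly richer model class than vector bundles. For the same reason, the fixed-signal guarantees of [1] cannot be upgraded to spectral or operator-norm guarantees for general Hilbert bundles, under any choice of basis or learned transports. For an algebra of transports, the MF property is exactly what makes finite-rank spectral approximation possible on all geometries.

**Limitations.** Our densities and metrics are constructed, and are strongly clustered. We do not know whether the phenomenon occurs on a prescribed geometry, such as the round sphere with uniform density. The constant $\delta$ comes from a compactness argument and is not explicit. Theorem 3(B) is proved only for $m\ge3$. Theorem 2 requires contractive transports, since unrestricted ones can change the effective edge weights. Finally, we do not rule out computing spectra by procedures other than diagonalizing a bundle or sheaf Laplacian.

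## A Mathematical Background

### A.1 Domination

For $H$ as in Theorem 1(B), the pointwise inequality $|e^{-tH}S|\le e^{-tL}|S|$ holds for all $L^2$ sections and all $t>0$. See [15], and [16] for weighted manifolds. Consequently, for indicator functions $\chi_u,\chi_v$,
$$\|\chi_ue^{-tH}\chi_v\|\le\|\chi_ue^{-tL}\chi_v\|.\tag{2}$$

For a finite-rank sheaf Laplacian, (2) holds with $\hat L_n$ in place of $L$. Indeed, if $\mu\ge\max_i\sum_{j\ne i}k_{ij}$, each block of $\mu-H$ has norm at most the corresponding entry of $\mu-\hat L_n$. Now expand $e^{-tH}=e^{-t\mu}\sum_jt^j(\mu-H)^j/j!$.

### A.2 C\*-Algebras

We use four standard facts.

- **(F1)** $\|\,|a|\,|b|\,\|=\|ab^*\|$, where $|a|=(a^*a)^{1/2}$.
- **(F2)** Let $\tau$ be a tracial state and $p,q$ projections. If $z=qzp$ and $z^*z\ge\eta p$ with $\eta>0$, then $\tau(p)\le\tau(q)$. To see this, use the partial isometry $z(z^*z)^{-1/2}$, with the inverse taken in the corner of $p$.
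- **(F3)** Projections satisfy $\|p+q\|\le1+\|pq\|$, with equality if they are nonzero.
- **(F4)** Call a general C\*-algebra MF if its separable subalgebras are MF. This class is closed under subalgebras, finite direct sums and reduced products $\prod\mathcal B_\nu/\bigoplus\mathcal B_\nu$ [8, §3]. Conjugating matrices entrywise shows that it is also closed under passing to the complex conjugate algebra.

## B Proofs of Results

### B.1 Proof of Proposition 1

**Step 1: the limiting operator.** Let $\psi$ be a positive Perron eigenvector of $c$. Orient the edges of $G$. For a vertex $v$ and an edge $e=(u,v)$, put
$$\mu_v=\psi_v^2,\qquad w_e=c_{uv}\psi_u\psi_v,\qquad T=\frac{p_up_v}{\|p_up_v\|},\qquad U_e=\begin{pmatrix}T&-(1-TT^*)^{1/2}\\(1-T^*T)^{1/2}&T^*\end{pmatrix}.$$
The matrix $U_e\in M_2(\mathcal A)$ is unitary. Shrinking $T$ to $0$ shows that it lies in the identity component of the unitary group.

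Let $r_v=p_v\oplus0$. On $\bigoplus_vr_v\mathcal H^2$, with squared norm $\|s\|^2=\sum\mu_v|s_v|^2$, let $H_0\ge0$ be the operator with form
$$q(s)=\sum_{e=(u,v)}w_e|s_u-U_es_v|^2 .$$
Substitute $\xi_v=\psi_vs_v$ and use $\sum_{u\ne v}c_{uv}\psi_u=(\lambda-\gamma_v)\psi_v$. This gives $q(s)=\langle\xi,(\lambda-R)\xi\rangle$, so $H_0$ is unitarily equivalent to $\lambda-R$. With fiber $\mathbb C$ and $r_v=U_e=1$, the same calculation gives $\lambda-c$.

**Step 2: the connection.** The graph $G$ embeds in $\mathcal M$. Choose disjoint smooth closed balls $\Omega_v$. For each edge $e=(u,v)$, choose a connected open tube $N_e$ with smooth boundary that meets the interiors of $\Omega_u$ and $\Omega_v$. Arrange that the closures of the tubes are disjoint, meet no other balls, and miss a nonempty open subset of each ball.

In that open subset of $\Omega_v$, choose a compactly supported real one-form $\omega_v$ with $d\omega_v\not\equiv0$. Choose cutoffs $\zeta_e$ equal to $1$ on $N_e$, with disjoint supports that miss the non-incident balls. Since $U_e$ is a product of exponentials, there is a smooth map $\Psi_e$ from $\mathcal M$ to the unitary group of $M_2(\mathcal A)$ that equals $1$ near $\Omega_u$ and $U_e$ near $\Omega_v$. Define
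$$\nabla=d+i\sum_v\omega_v(1-r_v)+\sum_e\zeta_e\Psi_e^{-1}d\Psi_e .$$
On $\Omega_v$ this is $d+i\omega_v(1-r_v)$. On $N_e$ we have $|\nabla S|=|d(\Psi_eS)|$.

**Step 3: the geometry.** Integrals and Sobolev norms below refer to $g$, unless a weight is displayed. Let $C_e$ be the infimum of $\int_{N_e}|d\varphi|^2$ over smooth $\varphi$ equal to $0$ near $\Omega_u$ and $1$ near $\Omega_v$. The Poincaré inequality on $N_e$ gives $C_e>0$. Since the balls are smooth, the infimum is unchanged if we allow all $\varphi\in H^1(\mathcal M)$ equal to $0$ on $\Omega_u$ and $1$ on $\Omega_v$.

Fix $\kappa\ge1$. For small $\varepsilon>0$, set
$$\alpha^0=\begin{cases}\varepsilon^{-1}(\mu_v/\mathrm{vol}\,\Omega_v)^{1/\kappa}&\text{on }\Omega_v,\\ w_e/C_e&\text{on }\overline{N_e}\text{ outside the balls},\\ \sqrt\varepsilon&\text{elsewhere.}\end{cases}$$
This function is upper semicontinuous, so it is a bounded pointwise limit of smooth functions lying above it. Put $\beta_*=\sum_v(\mu_v/\mathrm{vol}\,\Omega_v)1_{\Omega_v}$. We can thus choose a smooth $\alpha\ge\alpha^0$ such that, with $\beta=(\varepsilon\alpha)^\kappa$,
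$$\|\alpha-\alpha^0\|_{L^1}\le\varepsilon,\qquad\beta\ge\beta_*,\qquad\|\beta-\beta_*\|_{L^m}\le C\varepsilon.\tag{3}$$
Constants $C$ are independent of $\varepsilon$.

Let $H_\varepsilon$ be the operator with form $Q(S)=\int|\nabla S|^2\alpha$, relative to the norm $\|S\|^2=\int|S|^2\beta$. For $\kappa=1$, it is $\varepsilon^{-1}\Delta_\nabla$ for the density proportional to $\alpha$. For $m\ge3$ and $\kappa=m/(m-2)$, it is $\varepsilon^{-\kappa}\Delta_\nabla$ for the metric $\alpha^{2/(m-2)}g$ with uniform density.

Put $Is=\sum_v1_{\Omega_v}s_v$. By (3), $I^*I=1+O(\varepsilon)$.

**Step 4: from sections to the graph.** Suppose that $Q(S)+\|S\|^2\le1$. Let $s_v$ be the mean of $r_vS$ over $\Omega_v$. Then $\|s\|\le\|S\|$.

A function with $(d+i\omega_v)f=0$ on $\Omega_v$ has constant modulus and satisfies $f\,d\omega_v=0$, so it vanishes. By Rellich's theorem, $\|f\|^2_{H^1(\Omega_v)}\le C\int_{\Omega_v}|(d+i\omega_v)f|^2$ for all scalar $f$. Apply this to each coordinate of $(1-r_v)S$, and apply the Poincaré inequality to each coordinate of $r_vS$. Summing gives
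$$\|S-s_v\|^2_{H^1(\Omega_v)}\le C\int_{\Omega_v}|\nabla S|^2\le C\varepsilon.\tag{4}$$

Since $\alpha\ge\sqrt\varepsilon$ and $|d|S||\le|\nabla S|$, the squared $H^1(\mathcal M)$ norm of $|S|$ is at most $C\varepsilon^{-1/2}$. Hölder's inequality, (3), and the embedding $H^1\subset L^{2m/(m-1)}$ give $\int(\beta-\beta_*)|S|^2\le C\sqrt\varepsilon$. Together with (4), this yields
$$\|S-Is\|^2\le C\sqrt\varepsilon.\tag{5}$$

Extend each $S-s_v$ from $\Omega_v$ to a section supported near $\Omega_v$, applying a scalar $H^1$ extension operator coordinatewise. Subtract these extensions from $S$. The resulting section $S'$ equals $s_v$ on $\Omega_v$, and $\|S-S'\|_{H^1}\le C\sqrt\varepsilon$.

The function $\Psi_eS'$ equals $s_u$ on $\Omega_u$ and $U_es_v$ on $\Omega_v$. Taking its real component along the difference of these vectors shows that $\int_{N_e}|\nabla S'|^2\ge C_e|s_u-U_es_v|^2$. As $\alpha\ge w_e/C_e$ on $N_e$, we obtain
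$$q(s)\le Q(S)+C\sqrt\varepsilon.\tag{6}$$

**Step 5: from the graph to sections.** Fix $\eta>0$ and admissible smooth functions $\varphi_e$ with $\int_{N_e}|d\varphi_e|^2\le(1+\eta)C_e$. Let $\zeta_v$ be smooth, equal to $1$ on $\Omega_v$ and $0$ on the other balls. For $\|s\|\le1$, define
$$Js=\sum_{e=(u,v)}\zeta_e\Psi_e^{-1}\big((1-\varphi_e)s_u+\varphi_eU_es_v\big)+\Big(1-\sum_e\zeta_e\Big)\sum_v\zeta_vs_v .$$
On $\Omega_v$ we have $Js=s_v$ and $\nabla Js=0$. On $N_e$ we have $|\nabla Js|=|d\varphi_e|\,|s_u-U_es_v|$. Everywhere, $|Js|+|\nabla Js|\le C_\eta$. By (3),
$$Q(Js)\le(1+\eta)q(s)+C_\eta\sqrt\varepsilon,\qquad\|Js-Is\|^2\le C_\eta\varepsilon.\tag{7}$$

**Step 6: resolvents.** For $\|F\|\le1$,
$$\langle F,(H_\varepsilon+1)^{-1}F\rangle=\max_S\big(2\operatorname{Re}\langle F,S\rangle-Q(S)-\|S\|^2\big).$$
The maximizer satisfies $Q(S)+\|S\|^2\le1$. By (5) and (6), the maximum is at most $\langle I^*F,(H_0+1)^{-1}I^*F\rangle+C\varepsilon^{1/4}$. Testing with $S=J(H_0+1)^{-1}I^*F$ and using (7) gives the reverse bound, with error $C\eta+C_\eta\sqrt\varepsilon$. Both errors are uniform in $F$, so
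$$\|(H_\varepsilon+1)^{-1}-I(H_0+1)^{-1}I^*\|\to0 .$$
Since $I^*I\to1$, the same holds for powers of the resolvents, and then for all $f\in C_0[0,\infty)$ by Stone–Weierstrass. This proves (b) along any sequence $\varepsilon_\nu\to0$.

The functions $\alpha,\beta$ do not depend on $r_v$ or $U_e$. The argument therefore applies in the same geometry to the scalar operator, whose limit is $\lambda-c$. Any partition whose $v$-th part contains $\Omega_v$ now gives (a). ∎

### B.2 Proof of Proposition 2

Suppose that $\tau$ is a tracial state. Put $A=\sum a_i$ and $B=\sum b_j$. These projections are orthogonal, so $e=1-A-B$ is a projection, and
$$x+x'=e+A,\qquad y+y'=e+B .$$
Let $X=exe$ and $Y=eye$, so that $ex'e=e-X$ and $ey'e=e-Y$. Since $xy=xey$, (F1) gives $\|X^{1/2}Y^{1/2}\|=\|xy\|$, and similarly for the primed projections. Hence
$$X=X^{1/2}YX^{1/2}+X^{1/2}(e-Y)X^{1/2}\le(0.04+0.36)e .$$
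In the same way, $e-X\le(0.36+0.54)e$. Thus $0.1e\le X\le0.4e$, and likewise for $Y$.

From $X^{1/2}YX^{1/2}\le0.04e$ we get $Y\le0.04X^{-1}$ in the corner of $e$. Since $s+0.04/s\le0.5$ on $[0.1,0.4]$, it follows that
$$\tau(X)+\tau(Y)\le0.5\,\tau(e).\tag{8}$$

Next, $x'Ax'=\sum_ix'a_ix'\le0.9x'$, so $x'ex'\ge0.1x'$. By (F2), $\tau(x')\le\tau(e)$. Also $a_ix'a_i=a_i-a_ixa_i\ge0.3a_i$. Therefore
$$\tau(X)=\tau(e)-\tau(x'e)\ge\tau(x')-\tau(x'e)=\tau(x'A)\ge0.3\,\tau(A).$$
Moreover $(Axe)^*(Axe)=X-X^2\ge0.09e$, so $\tau(A)\ge\tau(e)$ by (F2).

The same argument, using $y'By'\le0.5y'$ and $b_jy'b_j\ge0.25b_j$, gives $\tau(Y)\ge0.25\,\tau(B)$ and $\tau(B)\ge\tau(e)$.

Now (8) gives $0.55\,\tau(e)\le0.5\,\tau(e)$, so $\tau(e)=0$. Then $\tau(X)=\tau(Y)=0$, and hence $\tau(A)=\tau(B)=0$. This contradicts $\tau(1)=1$. ∎

### B.3 Key Lemmas for Theorems 1 and 2

The first lemma extracts algebraic relations from spectral gaps. Let $c$ and $\lambda\ge1$ be as in Section 4.

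**Lemma 1 (Spectral rigidity).** *Let $H_\nu\ge0$ be self-adjoint operators on Hilbert spaces $\mathcal K_\nu$, each equipped with a resolution of the identity $(\chi_v)_{v\in V}$. Suppose that*
$$\limsup_\nu\|\chi_ue^{-tH_\nu}\chi_v\|\le(e^{-t(\lambda-c)})_{uv}\qquad\text{for all }u,v\text{ and }t=1,\tfrac12,\tfrac13,\dots\tag{9}$$
*Let $\mathcal Q$ be the quotient of $\prod_\nu B(\mathcal K_\nu)$ by a closed two-sided ideal containing the sequences that tend to zero in norm. For $f\in C_0[0,\infty)$, let $\Phi(f)\in\mathcal Q$ be the class of $(f(H_\nu))_\nu$. Suppose that $\Phi(f)=0$ whenever $f$ vanishes on $\Sigma=[0,\lambda-1]\cup\{\lambda\}$.*

*Let $\Pi$ be the class of $\Pi_\nu=1_{[0,\lambda-1/2]}(H_\nu)$, and let $D$ be the class of $(\lambda-H_\nu)_+$. Then there are positive elements $E_v\in\Pi\mathcal Q\Pi$ with*
$$\sum_vE_v=D\ge\Pi,\qquad\|E_u^{1/2}E_v^{1/2}\|\le c_{uv}\quad\text{for all }u,v.$$

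*Proof.* The homomorphism $\Phi$ factors through $C(\Sigma)$. Let $P$ be the image of the constant function $1$, which is a projection. The image of $1_{[0,\lambda-1]}$ is $\Pi$, because $1_{[0,\lambda-1/2]}$ lies between two continuous functions that both restrict to $1_{[0,\lambda-1]}$ on $\Sigma$. Thus $D=\Pi D\Pi\ge\Pi$.

The class of $e^{-tH_\nu}$ is $e^{-t\lambda}Pe^{tD}$. Norm bounds pass to quotients, so (9) gives
$$\|\chi_u(P+tD)\chi_v\|\le\delta_{uv}+tc_{uv}+O(t^2)\tag{10}$$
along a sequence $t\to0$.

For $u\ne v$, the limit $t\to0$ gives $\chi_uP\chi_v=0$. Hence $P$ commutes with every $\chi_v$. Dividing (10) by $t$ then gives $\|\chi_uD\chi_v\|\le c_{uv}$.

For $u=v$, the element $\chi_vD\chi_v$ is positive and lies in the corner of the projection $\chi_vP$. If that projection is zero, so is the element. Otherwise the left side of (10) equals $1+t\|\chi_vD\chi_v\|$. In both cases $\|\chi_vD\chi_v\|\le c_{vv}$.

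Put $E_v=D^{1/2}\chi_vD^{1/2}$. These elements sum to $D$, and (F1) gives $\|E_u^{1/2}E_v^{1/2}\|=\|\chi_uD\chi_v\|$. ∎

The second lemma is a form of the usual convergence of scalar graph Laplacians. We include a proof for the present weights.

**Lemma 2 (Scalar sampling).** *Fix $(\mathcal M,g,\varrho)$, a finite Borel partition $(\chi_v)$, and $t>0$. Then $\|\chi_ue^{-t\hat L_n}\chi_v\|\to\|\chi_ue^{-tL}\chi_v\|$ in probability.*

*Proof.* Use the empirical norm $\|f\|_n^2=\frac1n\sum|f_i|^2$. Let $(\phi_k,\lambda_k)$ be orthonormal eigenpairs of $L$, in increasing order.

Condition on $x_i$. Taylor expansion in normal coordinates shows that the mean of $(\hat L_n\phi_k)_i$ tends to $-\varrho^{-1}\operatorname{div}(\varrho\operatorname{grad}\phi_k)(x_i)=\lambda_k\phi_k(x_i)$, uniformly in $x_i$. Its variance is $O(n^{-1}h_n^{-2-m/2})=o(1)$. Therefore, in probability,
$$\|e^{-t\hat L_n}\phi_k-e^{-t\lambda_k}\phi_k\|_n\le t\|(\hat L_n-\lambda_k)\phi_k\|_n\to0.\tag{11}$$

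Using a triangulation, partition $\mathcal M$, up to a null set, into finitely many bi-Lipschitz images of the unit cube. Divide these into coarse cubes of a fixed small side $\eta$, and those into fine cubes of side $a\asymp\sqrt{h_n}$. Since $na^m/\log n\to\infty$, Chernoff's bound shows that, with probability tending to one, every fine cube contains $\asymp na^m$ sample points.

For points in equal or adjacent fine cubes, $k_{ij}\ge(Cna^{m+2})^{-1}$. Let $f_O$ be the empirical mean of $f$ on a fine cube $O$, and let $\bar f$ be the corresponding step function. Then, for all $f$,
$$a^{-2}\|f-\bar f\|_n^2+a^{m-2}\sum_{O\sim O'}|f_O-f_{O'}|^2\le C\langle f,\hat L_nf\rangle_n ,$$
where the sum is over adjacent fine cubes in a common coarse cube. By the Poincaré inequality for a grid with $\eta/a$ points per side, $f$ is within $C\eta\langle f,\hat L_nf\rangle_n^{1/2}$ of a step function on the coarse cubes.

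Choose $k_0$ so that $e^{-t\lambda_{k_0}}\le\eta$ and every coarse step function of unit $L^2(\varrho)$ norm is within $\eta$ of $\operatorname{span}(\phi_1,\dots,\phi_{k_0})$. Let $P_n$ project onto the restriction of this span to the sample. Empirical Gram matrices of fixed finite families converge, by the law of large numbers. Also, $e^{-t\hat L_n}$ maps the unit ball to vectors of energy at most $1/t$. Hence $\|(1-P_n)e^{-t\hat L_n}\|\le C_t\eta$ with probability tending to one.

Taking adjoints and using (11), we find that $e^{-t\hat L_n}$ is within $C_t\eta+o(1)$ of the operator $\sum_{k\le k_0}e^{-t\lambda_k}\phi_k\otimes\phi_k$ on the sample. The block norms of this operator are continuous functions of the Gram matrices $(\langle\chi_v\phi_k,\phi_l\rangle_n)_{k,l}$. They thus converge to their continuous counterparts, which are within $\eta$ of $\|\chi_ue^{-tL}\chi_v\|$. Let $\eta\to0$. ∎

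### B.4 Proof of Theorems 1 and 2

Apply Proposition 1 to Example 3, with all $\gamma_v=\frac12$. Then $\Gamma=1$. Thus $\operatorname{spec}(\lambda-R)\subset\{\lambda-1,\lambda\}$, and $\lambda-1$ has infinite multiplicity. By Proposition 1(b), there is a sequence $\eta_\nu\downarrow0$ such that, for large $\nu$, the set
$$K_\nu=[\lambda-1+\eta_\nu,\ \lambda-\eta_\nu]\ \cup\ [\lambda+\eta_\nu,\ 1/\eta_\nu]$$
misses $\operatorname{spec}\Delta_\nu$.

Take $f$ supported in $[0,\lambda-\frac12)$ with $f(\lambda-1)=1$. By Proposition 1(b), the essential norm of $f(\Delta_\nu)$ tends to $1$. Hence $N_{\Delta_\nu}([0,\min K_\nu))=\infty$ for large $\nu$.

**Claim.** *For all large $\nu$, the following holds. Let $H\ge0$ be self-adjoint with compact resolvent, on a Hilbert space with a resolution of the identity $(\chi_v)$. Suppose that*
$$\|\chi_ue^{-tH}\chi_v\|\le\|\chi_ue^{-tL_\nu}\chi_v\|+\tfrac1\nu\qquad\text{for all }u,v\text{ and }t\in\{1,\tfrac12,\dots,\tfrac1\nu\}.\tag{12}$$
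*Then $N_H(K_\nu)\ge\frac1\nu N_H([0,\min K_\nu))$.*

Suppose not. Along a subsequence there are operators $H_\nu$ satisfying (12) with
$$N_{H_\nu}(K_\nu)<d_\nu/\nu,\qquad d_\nu=N_{H_\nu}([0,\min K_\nu))\ge1 .$$
By Proposition 1(a), they satisfy (9). Let $\mathcal J$ be the closure of the set of sums of a norm-null sequence and a bounded sequence of rank $o(d_\nu)$. This is a two-sided ideal. Let $\mathcal Q$ be the quotient by $\mathcal J$.

If $f\in C_0[0,\infty)$ vanishes on $\Sigma$, then the supremum of $|f|$ outside $K_\nu$ tends to zero. The part of $f(H_\nu)$ coming from $K_\nu$ has rank $o(d_\nu)$. So $\Phi(f)=0$, and Lemma 1 gives elements $E_v\in\Pi\mathcal Q\Pi$.

We have $d_\nu\le\operatorname{rank}\Pi_\nu<\infty$. For a free ultrafilter $\mathcal U$, the state
$$\tau\big((z_\nu)\big)=\lim_{\mathcal U}\frac{\operatorname{Tr}(\Pi_\nu z_\nu\Pi_\nu)}{\operatorname{rank}\Pi_\nu}$$
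vanishes on $\mathcal J$. It induces a tracial state on the algebra $\Pi\mathcal Q\Pi$, whose unit is $\Pi$.

Put $q_v=2E_v$. Since $c_{vv}=\frac12$, each $q_v$ is a positive contraction. If $u\ne v$ belong to the same resolution in Example 3, then $c_{uv}=0$, so $q_uq_v=0$. The sum of the $q_v$ over either resolution is therefore at most $\Pi$. The two sums together equal $2D\ge2\Pi$, so each equals $\Pi$.

Mutually orthogonal positive elements that sum to the unit are projections. Lemma 1 now gives $\|q_uq_v\|\le2c_{uv}=\|p_up_v\|$. This contradicts Proposition 2 and proves the Claim.

Fix one large $\nu$. Take its density or conformal metric, and set $K=\sigma_\nu^{-1}K_\nu$ and $\delta=1/\nu$. Theorem 1(A) was shown above. For $H$ as in Theorem 1(B), the operator $\sigma_\nu H$ has compact resolvent and satisfies (12) by (2). The Claim gives (1).

If finite-rank spectra converged to that of $\Delta_\nabla$, they would eventually miss $K$ and meet $[0,\min K)$. This contradicts (1), which completes the proof of Theorem 1.

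By Lemma 2, $\sigma_\nu\hat L_n$ satisfies (12) with probability tending to one. On this single event, Appendix A.1 shows that $\sigma_\nu H$ satisfies (12) for every finite-rank sheaf Laplacian $H$. This proves Theorem 2. ∎

### B.5 Proof of Corollary 1

(i) Choose $f_0,f_1$ with values in $[0,1]$. Let $f_0$ be supported in $[0,\min K)$ and equal to $1$ at $\min\operatorname{spec}\Delta_\nabla$. Let $f_1$ equal $1$ on $K$ and $0$ on $\operatorname{spec}\Delta_\nabla$. If $f_0(H)\ne0$, then (1) gives an eigenvalue of $H$ in $K$, so $\|f_1(H)\|=1$.

(ii) Fix $j$. By Theorem 1(A) and density of smooth sections in the form domain, there is a $j$-dimensional space of smooth sections whose Rayleigh quotients are below $\min K$. Let $\Xi$ be the trivialization and $P_d$ the coordinate projection. Then $\Xi^{-1}P_d\Xi S\to S$ in $H^1$, by dominated convergence. For sections of the subbundle, $|\nabla_dS|\le|\nabla S|$. The min–max principle gives $N_{\Delta_{\nabla_d}}([0,\min K))\ge j$ for large $d$. Now apply (1). ∎

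### B.6 Key Lemma for Theorem 3

**Lemma 3 (Angles detect the MF property).** *Let $\mathcal A$ be separable and unital. Suppose that for every $r$, every finite collection $(p_v)$ of resolutions of the identity in $M_r(\mathcal A)$, and every pair of indices $u_0\ne v_0$, there are correspondingly indexed resolutions $(q_v)$ in a unital MF algebra with*
$$\|q_uq_v\|\le\|p_up_v\|\ \text{ for all }u,v,\qquad\|q_{u_0}q_{v_0}\|=\|p_{u_0}p_{v_0}\| .$$
*Then $\mathcal A$ is MF.*

*Proof.* A direct sum over the pairs $(u_0,v_0)$ gives equality for all distinct pairs at once. A reduced product over increasing finite collections extends this to countable collections, by (F4).

Choose a countable group $\mathcal G$ of unitaries in $\mathcal A$ that contains $i1$ and has dense linear span. Fix $r\ge3$. For a tuple $\mathbf u\in(\mathcal G\cup\{0\})^r$ with $s\ge2$ nonzero entries, define the projection
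$$P(\mathbf u)=\tfrac1s[u_ju_k^*]_{j,k}\in M_r(\mathcal A).$$
Apply the first paragraph to the diagonal resolution $e_1,\dots,e_r$ and all the resolutions $\{P(\mathbf u),1-P(\mathbf u)\}$. We obtain $f_1,\dots,f_r$ and $\{q(\mathbf u),1-q(\mathbf u)\}$ in an MF algebra $\mathcal B$.

Write $q=q(\mathbf u)$. If $u_j=0$, then $qf_j=0$. Otherwise $\|qf_j\|^2=1/s$ and $\|(1-q)f_j\|^2=1-1/s$, which forces $f_jqf_j=f_j/s$. The $s$ elements $qf_jq$ are each at most $q/s$ and sum to $q$, so each equals $q/s$. Thus $\sqrt s\,f_jq$ is a partial isometry from $q$ to $f_j$. On the support of $\mathbf u$, the elements $W_{jk}(\mathbf u)=s\,f_jqf_k$ consequently satisfy
$$W_{jj}=f_j,\qquad W_{jk}^*=W_{kj},\qquad W_{jk}W_{kl}=W_{jl}.$$

For $j\ne k$ in the support, let $\mathbf u'$ have entry $u_ju_k^*$ at $j$, entry $-1$ at $k$, and zeros elsewhere. Then $P(\mathbf u)P(\mathbf u')=0$, so $f_jq(\mathbf u)q(\mathbf u')f_j=0$. Expanding gives $f_j+W_{jk}(\mathbf u)W_{kj}(\mathbf u')=0$, that is, $W_{jk}(\mathbf u)=-W_{jk}(\mathbf u')$. Hence $W_{jk}(\mathbf u)$ depends only on $u_ju_k^*$. Denote it by $w_{jk}(u_ju_k^*)$.

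Use the matrix units $W_{jk}(1,\dots,1)$ to identify $\mathcal B$ with $M_r(f_1\mathcal Bf_1)$. Then $w_{jk}(a)$ has a single nonzero entry, a unitary $\pi_{jk}(a)$, and $\pi_{jk}(1)=1$. For distinct $j,k,l$, the tuple with entries $ab,b,1$ at these positions gives
$$\pi_{jk}(a)\pi_{kl}(b)=\pi_{jl}(ab).$$
Setting $a=1$ or $b=1$ shows that all the $\pi_{jk}$ coincide. Their common value $\pi_r$ is a group homomorphism, and $q(\mathbf u)=P(\pi_r(\mathbf u))$.

If $\mathbf 1$ is the tuple of ones on the support of $\mathbf u$, then $\|P(\mathbf u)P(\mathbf 1)\|=\frac1s\|\sum u_j\|$. Therefore
$$\Big\|\sum_{j=1}^s\pi_r(u_j)\Big\|=\Big\|\sum_{j=1}^su_j\Big\|\qquad(s\le r).$$

A reduced product over $r$ gives a homomorphism $\pi$ from $\mathcal G$ to the unitaries of an MF algebra $\mathcal C$, for which this identity holds for all $s$. In particular $\pi(-1)=-1$. So $\sum u_j\mapsto\sum\pi(u_j)$ is a well-defined isometric \*-homomorphism of rings. It extends to rational combinations, and then by continuity to a real-linear isometric \*-homomorphism $\mathcal A\to\mathcal C$.

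The unitary $\pi(i1)$ commutes with the image and has square $-1$. Its two spectral projections split $\pi$ into a complex-linear part and a conjugate-linear part. Hence $\mathcal A$ embeds in $\mathcal C\oplus\overline{\mathcal C}$, which is MF by (F4). ∎

### B.7 Proof of Theorem 3

**Part (A).** We follow the strong convergence argument of [10, 11]. Since $M_r(\mathcal A)$ is MF, assume $r=1$.

Changing the connection form by $\eta$ in the uniform norm changes $\|\nabla S\|^2+\|S\|^2$ by a factor $1+O(\eta)$, and so changes $(\Delta_\nabla+1)^{-1}$ by $O(\eta)$. By a partition of unity and a diagonal argument, it suffices to treat $A=\sum_j\omega_j\otimes a_j$. Here the sum is finite, the $\omega_j$ are smooth real one-forms, and the $a_j\in\mathcal A$ are skew-adjoint.

Embed $\mathcal A$ in $\prod M_{d_\nu}/\bigoplus M_{d_\nu}$. Cutting down by a lift of the unit makes the embedding unital. Lift $a=(a_j)$ to bounded skew-adjoint matrix tuples $a^\nu$. Then $\limsup\|F(a^\nu)\|=\|F(a)\|$ for every noncommutative polynomial $F$ with matrix coefficients. Replace $a^\nu$ by $\bigoplus_{\nu\le i\le n_\nu}a^i$, with $n_\nu$ growing fast enough. The upper limit then becomes a limit for a countable dense family of polynomials, and hence for all of them.

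For a skew-adjoint tuple $b$, let $\Delta_b$ be the Laplacian of $d+\sum\omega_j\otimes b_j$. With $Z=(L+\mu)^{-1/2}$, expanding the quadratic form gives
$$(\Delta_b+\mu)^{-1}=Z(1+B(b))^{-1}Z,$$
$$B(b)=\sum_j\big(T_j\otimes b_j+T_j^*\otimes b_j^*\big)+\sum_{j,l}T_{jl}\otimes b_j^*b_l,$$
where $T_j=(dZ)^*\omega_jZ$ and $T_{jl}=Z\langle\omega_j,\omega_l\rangle Z$. The operators $Z,T_j,T_{jl}$ are compact and have norm $O(\mu^{-1/2})$.

Choose $\mu$ so that $\|B(b)\|\le\frac12$ for $b=a$ and for all $b=a^\nu$. Truncate the Neumann series and approximate the compact coefficients by matrices. This shows that any polynomial in the resolvent without constant term is a norm limit of matrix-coefficient polynomials in $b$, uniformly over these tuples. By Stone–Weierstrass, $\|f(\Delta_{a^\nu})\|\to\|f(\Delta_a)\|$ for all $f\in C_0[0,\infty)$.

**Part (B).** Suppose that every $\mathcal A$-connection is finitely approximable for every metric conformal to $g$. We verify the hypothesis of Lemma 3.

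Take a finite collection of resolutions in $M_r(\mathcal A)$ and indices $u_0\ne v_0$. Zero projections can be assigned $q_v=0$ and discarded. If one of the two marked projections is zero, the required equality is automatic, and any other pair may be marked. Add the resolution $\{1\}$, so that $G$ is connected, and let $k$ be the total number of resolutions.

For $\varepsilon>0$, put $\gamma_v=1/k+\varepsilon$ if $v\in\{u_0,v_0\}$, and $\gamma_v=1/k$ otherwise. By (F3),
$$\Gamma=1+\varepsilon(p_{u_0}+p_{v_0})\ge1,\qquad\|\Gamma\|=1+\varepsilon\big(1+\|p_{u_0}p_{v_0}\|\big).$$
In particular $\operatorname{spec}(\lambda-R)\subset[0,\lambda-1]\cup\{\lambda\}$.

Apply the conformal version of Proposition 1 to $M_r(\mathcal A)$. By our assumption, we can choose a finite-rank connection Laplacian in the $\nu$-th geometry whose multiple $H_\nu$ by $\sigma_\nu$ has spectrum as close as we wish to that of $\Delta_\nu$. We can thus make the spectra of $H_\nu$ converge to that of $\lambda-R$.

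Condition (9) follows from (2) and Proposition 1(a). So Lemma 1 applies with the ideal of norm-null sequences. Each $\Pi_\nu$ has finite rank, so the corner $\Pi\mathcal Q\Pi$ is a reduced product of matrix algebras. We write $1$ for its unit. Spectral convergence gives $\|D\|=\|\Gamma\|$.

Put $q_v^\varepsilon=E_v/\gamma_v$. Within the $j$-th resolution these are mutually orthogonal positive contractions, so their sum $Z_j$ is at most $1$. Moreover,
$$1\le D=\frac1k\sum_jZ_j+\varepsilon\big(q^\varepsilon_{u_0}+q^\varepsilon_{v_0}\big).$$
This gives $Z_j\ge1-2k\varepsilon$. Since $\|D\|=\|\Gamma\|$, it also gives
$$\|q^\varepsilon_{u_0}+q^\varepsilon_{v_0}\|\ge1+\|p_{u_0}p_{v_0}\|.\tag{13}$$

Take the reduced product along $\varepsilon=1,\frac12,\frac13,\dots$, which is MF by (F4). Let $q_v$ be the class of $(q_v^\varepsilon)$. Within each resolution, the $q_v$ are positive, mutually orthogonal and sum to $1$, so they are projections. Lemma 1 gives $\|q_uq_v\|\le\|p_up_v\|$. By (13) and (F3), equality holds for $(u_0,v_0)$. Lemma 3 now shows that $\mathcal A$ is MF. ∎
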